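\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimally Sparse Real Equiangular Tight Frames\\ of Large Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frame with few non-zero entries is cheap to store and to apply. Casazza, Heinecke, Krahmer, and Kutyniok
determined the optimal sparsity of unit norm tight frames of redundancy at least two, and asked what happens
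when the frame must also be equiangular. We prove that a real equiangular tight frame of $N\ge 100n$ vectors
in $\RR^n$ with coherence $\alpha$ has at least $N/\alpha$ non-zero entries with respect to every orthonormal
basis of $\RR^n$. Equality holds exactly when all non-zero entries are $\pm\sqrt{\alpha}$. Consequently, all
real Steiner equiangular tight frames of block size at least $100$, an infinite family, are optimally sparse
among real equiangular tight frames. A hypothesis on the redundancy is necessary: $100$ cannot be replaced by
any number below $3$. Finally, for real or complex equiangular tight frames of any redundancy $\rho=N/n>1$,
we show that the bound $N/\alpha$ holds up to a relative error of $\min\{1/(2\rho-1),\,4/\rho^2\}$.
\end{abstract}

\section{Introduction}

Equiangular tight frames (ETFs) are the systems of $N$ unit vectors in dimension $n$ whose coherence attains the
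Welch bound
\begin{equation}\label{eq:welch}
\alpha=\sqrt{\frac{N-n}{n(N-1)}}.
\end{equation}
This makes them a natural choice in coding and communication \cite{SH03}, and in the real case it ties them to
the classical theory of equiangular lines \cite{LS73}. An ETF is often specified only by its Gram matrix. To use
it one has to choose coordinates, and the cost of storing and applying the resulting synthesis matrix is
governed by its number of non-zero entries.

This number was proposed as a design criterion by Casazza, Heinecke, Krahmer, and Kutyniok \cite{CHKK11}. They
proved that, for $N\ge 2n$, its minimum over all unit norm tight frames for $\RR^n$ is $N+2(n-\gcd(N,n))$, and
that the Spectral Tetris algorithm of \cite{CFMWZ11} attains it. Among their open problems
\cite[Section~5]{CHKK11} is the corresponding question under the additional requirement of equiangularity.

There is a natural candidate for the role of Spectral Tetris. The \emph{Steiner ETFs} of Fickus, Mixon, and
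Tremain \cite{FMT12}, whose real version goes back to Goethals and Seidel \cite{GS70}, have exactly $N/\alpha$
non-zero entries. We are aware of two lower bounds, both of which treat one row of the synthesis matrix at a
time. The Gershgorin bound for the spark \cite{DE03}, applied to the Naimark complement, gives
$(1-\frac{1-\alpha}{\rho})N/\alpha$, where $\rho=N/n$ is the redundancy. This is always smaller than $N/\alpha$.
The second bound is due to Bandeira and Kunisky \cite{BK19}, whose paper is the closest to ours. It implies that
the Steiner ETFs of projective planes are optimally sparse, but it is not attained by any other Steiner ETF. The
only real frame known to arise from a projective plane in this way consists of $28$ vectors in $\RR^7$.

In this paper we show that $N/\alpha$ is a lower bound for all real ETFs of sufficiently large redundancy.
Instead of bounding each row separately, we prove that entries saved in some rows force a larger number of
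additional entries in the others.

\subsection{Main Contribution}

Our first result, Theorem~\ref{theo:real}, states that a real ETF with $\rho\ge100$ has at least $N/\alpha$
non-zero entries in every real orthonormal basis. It includes a stability term, which shows that equality forces
all entries to lie in $\{0,\pm\sqrt\alpha\}$. It follows that real Steiner ETFs of block size at least $100$ are
optimally sparse among real ETFs (Theorem~\ref{theo:main}). This determines the exact minimum for infinitely
many pairs $(n,N)$. The bound fails for a family of real ETFs whose redundancies tend to $3$
(Example~\ref{exa:tremain}), so the best possible threshold lies between $3$ and $100$.

Our second result, Theorem~\ref{theo:general}, holds over both $\RR$ and $\CC$ and for every $\rho>1$. It gives
the lower bound
\[
\Big(1-\min\Big\{\frac{1}{2\rho-1},\frac{4}{\rho^2}\Big\}\Big)\frac N\alpha ,
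\]
and so reduces the relative gap left by the Gershgorin bound from order $1/\rho$ to order $1/\rho^2$.

\subsection{Impact on Applications}

For $\rho\ge2$, a Spectral Tetris frame has on average fewer than two non-zero entries per vector. Our results
put a sharp price on minimal coherence: in the real case with $\rho\ge100$, the average is at least
$1/\alpha>\sqrt n$. When a real Steiner ETF of such a size is available, neither a change of orthonormal basis
nor a different real ETF can save a single entry. Moreover, any real ETF in this range which meets the bound can
be applied, up to one global scaling, by additions and subtractions alone.

\subsection{Outline}

Section~\ref{sec:construction} fixes the terminology and recalls the Steiner construction.
Section~\ref{sec:sparsity} recalls the sparsity measure and collects what can be said about a single row. In
Section~\ref{sec:optimality} we establish an expansion property of synthesis matrices, derive the sharp lower
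bound and the optimality of Steiner ETFs, and then treat general ETFs. Section~\ref{sec:conclusions} lists what
remains open.

\section{Frame Construction}\label{sec:construction}

\subsection{Equiangular Tight Frames}

Throughout, $N>n\ge2$. A sequence $\Phi=(\varphi_i)_{i=1}^N$ of unit vectors in $\RR^n$ or $\CC^n$ is an
\emph{equiangular tight frame} if its frame operator is $\rho I$, where $\rho=N/n$, and
$|\langle\varphi_i,\varphi_j\rangle|$ has the same value for all $i\neq j$. This value is then the number
$\alpha\in(0,1)$ in \eqref{eq:welch}; see \cite{SH03}. We use the parameters
\[
r=\frac1\alpha,\qquad A=\rho r,\qquad \gamma=\frac{r-1}{A},\qquad \beta=1-\gamma,\qquad \theta=1-\frac1\rho .
\]
They satisfy $0<\gamma<1/\rho$ and $0<\theta<\beta<1$, and \eqref{eq:welch} gives
\begin{equation}\label{eq:parameters}
nA=\frac N\alpha,\qquad N(N-1)=\theta nA^2 .
\end{equation}

Given an orthonormal basis $(e_a)_{a=1}^n$, let $X=(x_{ai})$ be the $n\times N$ synthesis matrix of $\Phi$ in
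this basis, multiplied by $\sqrt r$. Then
\begin{equation}\label{eq:gram}
XX^*=AI,\qquad X^*X=(r-1)I+E,\qquad XE=\beta AX,
\end{equation}
where $E$ is self-adjoint with unimodular entries and ones on its diagonal. The third identity follows from the
first two. For a real ETF, bases are always bases of $\RR^n$, so that $X$ is real and $E$ has entries $\pm1$.
We write $y_+=\max\{y,0\}$, and $\|\cdot\|$ denotes the Hilbert--Schmidt norm of a matrix.

\subsection{The Steiner Construction}

A $(2,K,v)$-\emph{Steiner system}, where $v>K\ge2$, is a family of $K$-element subsets, called blocks, of a set
of $v$ points such that any two points lie in exactly one block. Each point lies in $r=(v-1)/(K-1)$ blocks, and
there are $vr/K$ blocks. Take the block-by-point incidence matrix and a possibly complex Hadamard matrix of order
$r+1$. In each column of the incidence matrix, replace the $r$ ones by distinct rows of the Hadamard matrix and
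the zeros by zero rows, and divide the result by $\sqrt r$. By \cite[Theorem~1]{FMT12}, this is the synthesis
matrix of an ETF with
\[
n=\frac{vr}{K},\qquad N=v(r+1),\qquad \alpha=\frac1r,\qquad \rho=K\,\frac{r+1}{r}>K .
\]
It is called a \emph{Steiner ETF of block size $K$}, and it is real if the Hadamard matrix is real. Each of its
vectors has exactly $r=1/\alpha$ non-zero entries.

\begin{example}
Following \cite{FMT12}, let $K=2$ and $v=4$, and put $b_1=(1,-1,1,-1)$, $b_2=(1,1,-1,-1)$, and
$b_3=(1,-1,-1,1)$. The construction gives $16$ vectors in $\RR^6$ with $r=3$, $A=8$, and
\[
X=\begin{bmatrix}
b_1&b_1&0&0\\ b_2&0&b_1&0\\ b_3&0&0&b_1\\ 0&b_2&b_2&0\\ 0&b_3&0&b_2\\ 0&0&b_3&b_3
\end{bmatrix}.
\]
This explains our scaling. In a Steiner ETF every non-zero entry of $X$ has modulus one, and every row has
exactly $A$ of them. Also, the supports of two columns belonging to different points meet in a single row.
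\end{example}

\section{Sparsity of Equiangular Tight Frames}\label{sec:sparsity}

\subsection{Sparseness Measure and Optimality}

We use the measure and the notion of optimality from \cite{CHKK11}.

\begin{definition}
The \emph{sparsity} $k(\Phi)$ of a frame $\Phi$ with respect to an orthonormal basis is the number of non-zero
entries of its synthesis matrix in that basis. The frame is \emph{optimally sparse} in a class of frames if no
member of the class has smaller sparsity.
\end{definition}

The class of real ETFs of a given size is invariant under orthogonal maps. Hence minimizing over this class
includes minimizing over all orthonormal bases, and the same is true in the complex case.

\subsection{Bounds for a Single Row}

Fix an ETF and an orthonormal basis. Let $R_a$ be the support of row $a$ of $X$, and put
\[
t_{ai}=|x_{ai}|^2,\qquad \kappa_a=\frac{|R_a|}{A},\qquad z_{aij}=\overline{x_{ai}}\,x_{aj}\,E_{ji}.
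\]
Thus $\sum_it_{ai}=A$, and by \eqref{eq:parameters},
\begin{equation}\label{eq:excess}
k(\Phi)-\frac N\alpha=A\sum_{a=1}^n(\kappa_a-1).
\end{equation}
A triple $(a,i,j)$ with $i,j\in R_a$ will be called a \emph{term} of the row $a$ and of the pair $(i,j)$, and
$z_{aij}$ is its \emph{value}. Pairs are ordered, and $i=j$ is allowed. For all other triples $z_{aij}=0$. In
the real case $z_{aij}=z_{aji}$ is real.

\begin{lemma}\label{lem:basic}
For every real or complex ETF the following hold.
\begin{enumerate}
\item[(i)] $\sum_az_{aij}=1$ for $i\ne j$, and $\sum_az_{aii}=r$.
\item[(ii)] $\sum_jz_{aij}=\beta At_{ai}$.
\item[(iii)] $|z_{aij}|^2=t_{ai}t_{aj}$, \ $\sum_{i,j}|z_{aij}|^2=A^2$, \ and \
$\beta A^2=\sum_{i,j}z_{aij}\le\sum_{i,j}|z_{aij}|\le\kappa_aA^2$.
\item[(iv)] $t_{ai}\le\kappa_a/\beta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are the second and third identities in \eqref{eq:gram}. By the Cauchy--Schwarz inequality,
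$\sum_j|x_{aj}|\le A\sqrt{\kappa_a}$. Together with (ii) this gives (iii), and also
$\beta At_{ai}\le|x_{ai}|\,A\sqrt{\kappa_a}$, which is (iv).
\end{proof}

The inequality $\kappa_a\ge\beta$ contained in (iii) is the Gershgorin bound mentioned in the introduction;
compare \cite[Section~1.1.4]{BK19}. The bound of Bandeira and Kunisky \cite[Corollary~3.3]{BK19} is
$|R_a|\ge N\big(1+\frac{(n-1)^2}{N-1}\big)^{-1}$. Summed over the rows, it reads
\[
k(\Phi)\ge\frac{Nr^2}{r^2-n+1}.
\]
For the parameters of a Steiner ETF the denominator is $1+r(r-1)/K$. The bound therefore equals $N/\alpha$
precisely when $K=r$, that is, for projective planes. It is less than $2KN$ however large $r$ is.

\section{An Optimality Result for Equiangular Tight Frames}\label{sec:optimality}

In Subsections~\ref{subsec:expansion} to \ref{subsec:main} all frames are real. The idea of the lower bound is
as follows. A row with fewer than $A$ non-zero entries contains entries of modulus larger than one, and so it has
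terms of modulus larger than one. By Lemma~\ref{lem:basic}(iv) they are only slightly larger when $\rho$ is
large. The values of the terms of a pair add up to an integer, so these small fractional parts must be cancelled
by other rows. We show that rows with at most about $A$ non-zero entries can do little of this cancelling. A
longer row can do more, but it has more surplus entries than it helps to save.

\subsection{An Expansion Property of Synthesis Matrices}\label{subsec:expansion}

We first bound how often two terms of the same pair involve a prescribed set of entries.

\begin{definition}
Let $S$ be a set of positions of non-zero entries of $X$. A term $(a,i,j)$ \emph{meets} $S$ if $(a,i)\in S$ or
$(a,j)\in S$. Let $p_{ij}$ be the number of terms of the pair $(i,j)$ which meet $S$. The \emph{defect} of $S$ is
\[
d(S)=\sum_{i,j}(p_{ij}-1)_+\;+\;\#\{\text{terms which meet $S$ and have value less than $-1$}\}.
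\]
\end{definition}

\begin{proposition}\label{prop:expansion}
For a real ETF, put $D_{ai}=\sum_{j\in R_a}(1-z_{aij})_+$. Then every set $S$ of positions of non-zero entries
satisfies
\[
d(S)\le\sum_{(a,i)\in S}\big(2\gamma At_{ai}+4D_{ai}\big).
\]
\end{proposition}

\begin{proof}
Let $V$ be the matrix which agrees with $X$ on $S$ and vanishes elsewhere, and let
$\tau=\|V\|^2=\sum_{S}t_{ai}$. Put $c_{aij}=1_S(a,i)+1_S(a,j)\in\{0,1,2\}$, and let $Z=\tr(VEV^T)$, which is the
sum of the values of the terms with $c_{aij}=2$. The $(i,j)$ entry of $V^TX+X^TV$ is
$E_{ij}\sum_ac_{aij}z_{aij}$. Hence, by \eqref{eq:gram},
\begin{align*}
\sum_{i,j}\Big(\sum_ac_{aij}z_{aij}\Big)^2
&=2\|V^TX\|^2+2\tr\big((VX^T)^2\big)\\
&\le2\|V^TX\|^2+2\|VX^T\|^2=2A\tau+2\gamma A\tau+2Z .
\end{align*}
We have $c^2=c$ for $c\in\{0,1\}$ and $c^2=c+2$ for $c=2$. So Lemma~\ref{lem:basic}(ii) gives
$\sum_{a,i,j}c_{aij}^2z_{aij}=2\beta A\tau+2Z$. Subtracting,
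\begin{equation}\label{eq:moment}
\sum_{i,j}\Big[\Big(\sum_ac_{aij}z_{aij}\Big)^2-\sum_ac_{aij}^2z_{aij}\Big]\le4\gamma A\tau .
\end{equation}

Now fix a pair $(i,j)$, drop the indices, and sum over its $p=p_{ij}$ terms which meet $S$. We claim that
\begin{equation}\label{eq:pair}
\Big(\sum cz\Big)^2-\sum c^2z\ge2(p-1)_+-3\sum c\,(1-z)_+ .
\end{equation}
For $p=0$ both sides vanish. For $p=1$ the left side is $c^2(z^2-z)\ge c^2(z-1)\ge-3c(1-z)_+$. For $p\ge2$ we
use $y^2\ge4y-4$, and the relations $4c-c^2=c+2$ and $3\le c+2\le3c$ for $c\in\{1,2\}$. They show that the left
side is at least
\[
\sum(c+2)z-4\ge3p-4-3\sum c\,(1-z)_+ .
\]
Since $3p-4\ge2(p-1)$, this proves \eqref{eq:pair}.

By symmetry in $i$ and $j$, the sum of $c_{aij}(1-z_{aij})_+$ over all terms equals $2\sum_SD_{ai}$. Thus
\eqref{eq:moment} and \eqref{eq:pair} yield
\[
\sum_{i,j}(p_{ij}-1)_+\le2\gamma A\tau+3\sum_SD_{ai}.
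\]
A term which meets $S$ and has value less than $-1$ satisfies $c_{aij}(1-z_{aij})_+\ge2$. So there are at most
$\sum_SD_{ai}$ such terms, and the proposition follows.
\end{proof}

\subsection{Maximally Achievable Sparsity}

We can now state the lower bound.

\begin{theorem}\label{theo:real}
Let $\Phi=(\varphi_i)_{i=1}^N$ be an ETF for $\RR^n$ with $N\ge100n$, and let $(e_a)_{a=1}^n$ be any
orthonormal basis of $\RR^n$. Then
\[
k(\Phi)\ \ge\ \frac N\alpha+\frac1{700}\sum_{(a,i):\,\langle\varphi_i,e_a\rangle\ne0}
\Big|\frac{\langle\varphi_i,e_a\rangle^2}{\alpha}-1\Big| .
\]
In particular $k(\Phi)\ge N/\alpha$, with equality if and only if all entries $\langle\varphi_i,e_a\rangle$
lie in $\{0,\pm\sqrt\alpha\}$.
\end{theorem}

We assume the hypotheses of the theorem for the rest of this subsection. Then $\gamma<0.01$. Moreover, $r$ is an
integer, by an argument of P.~M.~Neumann (see \cite{LS73}): the number $1-r$ is an eigenvalue of the integer
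matrix $E$ of multiplicity $N-n>N/2$, so it is an algebraic integer with no conjugate other than itself. By
Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:integer}
\sum_az_{aij}\in\ZZ\qquad\text{for all pairs }(i,j).
\end{equation}

Fix $\eta=0.02$. To each row we attach the numbers
\[
h_a=\frac1A\sum_{i\in R_a}(t_{ai}-1)_+,\qquad \ell_a=\frac1A\sum_{i\in R_a}(1-t_{ai})_+,\qquad
u_a=h_a+\ell_a,\qquad s_a=\eta+(\kappa_a-1)_+ .
\]
For $i\in R_a$, Lemma~\ref{lem:basic}(iv) gives
$1/t_{ai}\ge\beta^2/\kappa_a\ge\beta^2\big(1-(\kappa_a-1)_+\big)\ge1-s_a$, because $\beta^2\ge1-2\gamma\ge1-\eta$.
Together with $\sum_it_{ai}=A$, we obtain
\begin{equation}\label{eq:row}
t_{ai}-1\le s_at_{ai},\qquad h_a\le s_a,\qquad \kappa_a-1=\ell_a-h_a .
\end{equation}

We measure fractional parts by the function
\[
\psi(y)=\min_{m\in\ZZ}\big[(1-\eta)(y-m)_++\eta\,(m-y)_+\big].
\]
Up to scaling, this is the function behind Gomory's mixed-integer cut \cite{GJ72}. It is non-negative and
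$1$-periodic, and it equals $\min\{(1-\eta)y,\eta(1-y)\}$ on $[0,1]$. It is subadditive, because
$y\mapsto(1-\eta)y_++\eta(-y)_+$ is. Furthermore,
\begin{equation}\label{eq:psi}
\psi(y)+\psi(-y)=\min\{\dist(y,\ZZ),\eta\},\qquad \psi(y)\le\eta(1-\eta),\qquad
\psi(-y)\le\tfrac12|y|-(\tfrac12-\eta)y .
\end{equation}
It suffices to check the first relation for $y\in[0,\frac12]$, where $\psi(-y)=\eta y$. The last one follows by
taking $m=0$.

Call row $a$ \emph{short} if $\kappa_a\le1.03$ and \emph{long} otherwise. For short and long rows, respectively,
put
\[
P_a=\frac1{A^2}\sum_{i,j:\,|z_{aij}|>1}\psi(|z_{aij}|),\qquad Q_a=\frac1{A^2}\sum_{i,j}\psi(-z_{aij}).
\]
Thus $P_a$ measures the fractional parts which a short row creates, and $Q_a$ those which a long row can cancel.
The first lemma compares the two. Its passage from sets to weights through level sets is in the spirit of the
$\ell_1$ estimates for expander matrices in \cite{BGIKS08}.

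\begin{lemma}\label{lem:cancel}
We have
\[
\sum_{a\ \mathrm{short}}P_a\le\sum_{a\ \mathrm{short}}(0.06\,u_a+0.17\,\ell_a)+\sum_{a\ \mathrm{long}}Q_a .
\]
\end{lemma}

\begin{proof}
For a short row $a$ and $i\in R_a$, let $\omega_{ai}=\min\{|t_{ai}-1|,\eta\}$. Call the terms of short rows
\emph{short terms}, and give them the weights $w_{aij}=\max\{\omega_{ai},\omega_{aj}\}$. Since $|z_{aij}|$ lies
between $t_{ai}$ and $t_{aj}$, \eqref{eq:psi} implies
\begin{equation}\label{eq:weight}
\psi(z_{aij})+\psi(-z_{aij})\le w_{aij}.
\end{equation}

For each pair $(i,j)$ which has a short term, choose one of largest weight, say $(b,i,j)$, and call it the
\emph{leader}. Call all other short terms \emph{followers}. By \eqref{eq:integer}, periodicity, and
subadditivity, $\psi(z_{bij})\le\sum_{a\ne b}\psi(-z_{aij})$. We add $\psi(z_{aij})$ to both sides for each
follower of the pair and use \eqref{eq:weight}. This gives
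\[
\sum_{a\ \mathrm{short}}\psi(z_{aij})\le\sum_{a:\,(a,i,j)\ \mathrm{follower}}w_{aij}
+\sum_{a\ \mathrm{long}}\psi(-z_{aij}),
\]
which holds trivially for pairs without short terms. A short term with value $z>1$ has $\psi(|z|)=\psi(z)$,
and for one with $z<-1$ the number $\psi(|z|)$ is at most its weight, by \eqref{eq:weight}. Summing over all
pairs, we get
\begin{equation}\label{eq:W}
\sum_{a\ \mathrm{short}}P_a\le\frac{W}{A^2}+\sum_{a\ \mathrm{long}}Q_a,
\end{equation}
where $W$ is the total weight of the followers plus the total weight of the short terms with value less than $-1$.

For $\lambda\ge0$, let $S_\lambda$ consist of the positions $(a,i)$ with $a$ short, $i\in R_a$, and
$\omega_{ai}>\lambda$. The terms which meet $S_\lambda$ are exactly the short terms of weight larger than
$\lambda$. If a pair has such terms, then its leader is one of them. Therefore, by
Proposition~\ref{prop:expansion},
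\begin{equation}\label{eq:layers}
W=\int_0^\infty d(S_\lambda)\,d\lambda\le
\sum_{a\ \mathrm{short}}\ \sum_{i\in R_a}\omega_{ai}\big(2\gamma At_{ai}+4D_{ai}\big).
\end{equation}

Fix a short row and drop the index $a$. As $z_{ij}\le(t_i+t_j)/2$, we have
\[
(1-z_{ij})_+=1-z_{ij}+(z_{ij}-1)_+\le1-z_{ij}+\tfrac12(t_i-1)_++\tfrac12(t_j-1)_+ .
\]
Summing over $j\in R$ and using Lemma~\ref{lem:basic}(ii) gives
$D_i/A\le\kappa-\beta t_i+\frac\kappa2(t_i-1)_++\frac h2$. Hence
\begin{align*}
2\gamma t_i+\frac{4D_i}{A}
&\le6\gamma+4(\kappa-1)+2h+(4-6\gamma)(1-t_i)+2\kappa(t_i-1)_+\\
&\le6\gamma+4\ell+4(1-t_i)_+ ,
\end{align*}
where we used $\kappa-1=\ell-h$ and $2\kappa\le4-6\gamma$. Multiply by $\omega_i/A$ and sum over $i\in R$. We
use $\omega_i\le|t_i-1|$ for the first summand and $\omega_i\le\eta$ for the other two. The contribution of the
row to the right side of \eqref{eq:layers}, divided by $A^2$, is then at most
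\[
6\gamma u+4\eta\kappa\ell+4\eta\ell\le0.06\,u+0.17\,\ell .
\]
In view of \eqref{eq:W}, this proves the lemma.
\end{proof}

The next two lemmas relate $P_a$ and $Q_a$ to the number of non-zero entries in the row.

\begin{lemma}\label{lem:short}
Every short row satisfies \ $0.7(\kappa_a-1)+P_a-(0.06\,u_a+0.17\,\ell_a)\ge0.01\,u_a$.
\end{lemma}

\begin{proof}
We drop the index $a$. If $u=0$, then $\kappa=1$ and the claim is clear, so let $u>0$. We have
$\eta\le s\le0.05$. Put $T=1/(1-s)$, so that $1+\eta<T<2$ and $\psi(T)=\eta(2-T)$. By \eqref{eq:row}, all $t_i$
are at most $T$, and hence so are all $|z_{ij}|$. Since $\psi$ is concave on $[1,2]$ and $\psi(1)=0$, for
$1\le y\le T$ we have
\[
\psi(y)\ge\psi(T)\,\frac{y-1}{T-1}\ge\psi(T)\,\frac{y^2-1}{T^2-1}
=\frac\eta s\cdot\frac{(1-2s)(1-s)}{2-s}\,(y^2-1).
\]

Split $R$ into $I_+=\{i\in R:t_i>1\}$ and $I_-=R\setminus I_+$, and let $m_\pm=|I_\pm|/A$. Then
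$\sum_{I_+}t_i=A(m_++h)$, $\sum_{I_-}t_i=A(m_--\ell)$, and $m_++m_--\ell=1-h$. We bound $(t_it_j-1)_+$ from
below by $t_it_j-1$ if both indices lie in $I_+$, by $\frac hu(t_it_j-1)$ if exactly one does, and by zero
otherwise. This yields
\begin{align*}
\frac1{A^2}\sum_{i,j\in R}(z_{ij}^2-1)_+
&\ge(m_++h)^2-m_+^2+\frac{2h}u\big[(m_++h)(m_--\ell)-m_+m_-\big]\\
&=h^2+\frac{2h^2}{u}(1-h)\ \ge\ \frac{2h^2}{u}(1-s).
\end{align*}
Combining the two estimates,
\[
P\ge\frac{2(1-2s)(1-s)^2}{2-s}\cdot\frac{\eta h}{s}\cdot\frac hu .
\]
The first factor decreases on $[0,0.05]$ and exceeds $0.83$ at $s=0.05$. By \eqref{eq:row},
$\eta=s-(\ell-h)_+$ and $h\le s$, so the second factor is at least $h-(\ell-h)_+$. With $y=h/u$ we obtain
$P\ge0.83\,u\,y\min\{y,3y-1\}$.

Since $\ell=(1-y)u$ and $\kappa-1=(1-2y)u$, the left side of the claimed inequality is at least $u$ times
\[
\min\big\{0.83y^2-1.23y+0.47,\ \ 2.49y^2-2.06y+0.47\big\}.
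\]
The minima of these quadratics over $\RR$ are $0.47-\frac{1.5129}{3.32}>0.014$ and
$0.47-\frac{4.2436}{9.96}>0.043$.
\end{proof}

\begin{lemma}\label{lem:long}
Every long row satisfies \ $0.7(\kappa_a-1)-Q_a\ge0.001\,u_a$.
\end{lemma}

\begin{proof}
We drop the index $a$. The row has $\kappa^2A^2$ terms, so \eqref{eq:psi} and Lemma~\ref{lem:basic}(iii) give
\[
Q\le0.0196\,\kappa^2\qquad\text{and}\qquad Q\le\frac\kappa2-\Big(\frac12-\eta\Big)\beta\le\frac\kappa2 .
\]
The inequality $0.0196\,\kappa^2\le0.694(\kappa-1)$ holds at $\kappa=1.03$, where it reads
$0.02079364\le0.02082$, and at $\kappa=4$. By convexity it holds in between. For $\kappa\ge4$ we have
$\kappa/2\le\frac23(\kappa-1)$. In all cases, therefore, $0.7(\kappa-1)-Q\ge0.006(\kappa-1)$. Finally, by
\eqref{eq:row} and $\kappa-1>0.03$,
\[
u=2h+\kappa-1\le2\eta+3(\kappa-1)\le5(\kappa-1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:real}]
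Sum the inequalities of Lemmas~\ref{lem:short} and \ref{lem:long} over all rows. By Lemma~\ref{lem:cancel},
\[
0.7\sum_a(\kappa_a-1)\ge0.001\sum_au_a+\sum_{a\ \mathrm{short}}(0.06\,u_a+0.17\,\ell_a-P_a)
+\sum_{a\ \mathrm{long}}Q_a\ge0.001\sum_au_a .
\]
We have $Au_a=\sum_{i\in R_a}|t_{ai}-1|$ and $t_{ai}=\langle\varphi_i,e_a\rangle^2/\alpha$, so
\eqref{eq:excess} gives the asserted inequality. If $k(\Phi)=N/\alpha$, it forces every non-zero entry to be
$\pm\sqrt\alpha$. Conversely, a unit vector with such entries has exactly $1/\alpha$ of them.
\end{proof}

\subsection{Main Result}\label{subsec:main}

The Steiner construction attains the lower bound, and it does so infinitely often.

\begin{theorem}\label{theo:main}
Every real Steiner ETF of block size $K\ge100$ is optimally sparse, with respect to the standard unit vector
basis, in the class of real ETFs with the same $n$ and $N$. The minimal sparsity in this class is
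\[
\frac N\alpha=N\sqrt{\frac{n(N-1)}{N-n}} .
\]
For each $K\ge100$ not divisible by $4$, such frames exist in infinitely many dimensions.
\end{theorem}

\begin{proof}
A Steiner ETF has sparsity $N/\alpha$ and redundancy larger than $K$, so the first two statements follow from
Theorem~\ref{theo:real}.

Existence follows from classical results. If $4\nmid K$, then by Dirichlet's theorem there are infinitely many
primes $r$ with $r\equiv1\pmod K$ and $r\equiv3\pmod4$. For each of them there is a real Hadamard matrix of
order $r+1$ \cite{Pal33}. The number $v=r(K-1)+1$ is divisible by $K$, so $K-1$ divides $v-1$ and $K(K-1)$
divides $v(v-1)$. By Wilson's theorem \cite{Wil75}, these two conditions guarantee a $(2,K,v)$-Steiner system
once $v$ is sufficiently large in terms of $K$.
\end{proof}

One might expect the inequality $k(\Phi)\ge N/\alpha$ to hold whenever $\rho\ge2$, which is the range treated in
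\cite{CHKK11}. Counting the entries of a known family shows that it does not.

\begin{example}\label{exa:tremain}
Let $v=2^m-1$ with $m\ge2$. From a $(2,3,v)$-Steiner system and real Hadamard matrices of orders $2^{m-1}$ and
$2^m$, Fickus, Jasper, Mixon, and Peterson \cite[Theorem~3.1]{FJMP18} construct a real \emph{Tremain ETF} with
\[
n=\frac{(v+2)(v+3)}6,\qquad N=\frac{(v+1)(v+2)}2,\qquad \frac1\alpha=\frac{v+3}2 .
\]
It has $v(v+1)/2$ vectors with $(v+1)/2$ non-zero entries each, and $v+1$ vectors with $v+1$ non-zero entries
each. Hence
\[
k(\Phi)=\frac{(v+1)^2(v+4)}4=\frac N\alpha-\frac{v+1}2 .
\]
Its redundancy $3(v+1)/(v+3)$ tends to $3$. So the constant $100$ in Theorem~\ref{theo:real} cannot be replaced
by any number smaller than $3$.
\end{example}

\subsection{General Case: Complex Frames and Small Redundancy}

Over $\CC$, two terms of modulus one can cancel any small fractional part, and the argument above does not
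apply. The triangle inequality alone, however, still limits what can be saved.

\begin{theorem}\label{theo:general}
Let $\Phi$ be an ETF of $N>n\ge2$ vectors in $\RR^n$ or $\CC^n$, and let $\rho=N/n$. Then, with respect to any
orthonormal basis,
\[
k(\Phi)\ge\Big(1-\min\Big\{\frac1{2\rho-1},\frac4{\rho^2}\Big\}\Big)\frac N\alpha .
\]
\end{theorem}

\begin{proof}
Let $\bar\kappa=\frac1n\sum_a\kappa_a$, so that $k(\Phi)=\bar\kappa N/\alpha$.

By Lemma~\ref{lem:basic}(i), $\sum_a\min\{|z_{aij}|,1\}\ge1$ for each pair with $i\neq j$, and by
\eqref{eq:parameters} there are $\theta nA^2$ such pairs. Row $a$ has $\kappa_a^2A^2$ terms, and
$\kappa_a\ge\theta$. So Lemma~\ref{lem:basic}(iii) gives
\[
\frac1{A^2}\sum_{i,j}\min\{|z_{aij}|,1\}\le\min\{\kappa_a,\kappa_a^2\}\le(1+\theta)\kappa_a-\theta .
\]
Summing over the rows, we get $\bar\kappa\ge2\theta/(1+\theta)=1-1/(2\rho-1)$. This proves the theorem for
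$\rho\le6$, where $1/(2\rho-1)\le4/\rho^2$.

Now let $\rho>6$. Put $T=\theta^{-2}$ and $\nu=2(T-1)\in(0,1)$, and define
\[
g(y)=\begin{cases}\min\{y,\nu\},&0\le y\le1,\\ \max\{\nu+1-y,\ \nu/2\},&y>1.\end{cases}
\]
We first claim that
\begin{equation}\label{eq:gpair}
\sum_ag(|z_{aij}|)\ge\nu\qquad\text{for }i\ne j .
\end{equation}
Recall that the $z_{aij}$ sum to one. If none has modulus larger than one, the left side is at least
$\min\{\sum_a|z_{aij}|,\nu\}=\nu$. If at least two have modulus larger than one, each of these contributes at
least $\nu/2$. If exactly one has, and its modulus is $1+\delta$, then it contributes at least $(\nu-\delta)_+$.
The moduli of the others then sum to at least $\delta$, so they contribute at least $\min\{\delta,\nu\}$. This
proves \eqref{eq:gpair}.

Next we claim that every row satisfies
\begin{equation}\label{eq:grow}
\frac1{A^2}\sum_{i,j}g(|z_{aij}|)\le(1+\nu)\kappa_a-1 .
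\end{equation}
We have $g(y)\le(1+\nu)y-y^2$ on $[0,T]$. Indeed, the difference is $y(\nu-y)$ on $[0,\nu]$, it is
$(y-\nu)(1-y)$ on $[\nu,1]$, and it is $(y-1)(1+\nu-y)$ on $[1,T]$. If $\kappa_a\le1$, then $|z_{aij}|\le T$ by
Lemma~\ref{lem:basic}(iv), and \eqref{eq:grow} follows from Lemma~\ref{lem:basic}(iii). If $\kappa_a>1$, we use
that $g(y)\le\min\{y,\nu\}$ for all $y\ge0$. The left side of \eqref{eq:grow} is then at most
\[
\min\{\kappa_a,\nu\kappa_a^2\}=\kappa_a^2\,g(1/\kappa_a)\le(1+\nu)\kappa_a-1 .
\]

Since $g\ge0$, summing \eqref{eq:gpair} over the pairs and \eqref{eq:grow} over the rows yields
$\nu\theta\le(1+\nu)\bar\kappa-1$. As $1+\nu\ge T$, we conclude that
\[
1-\bar\kappa\le\frac{\nu}{1+\nu}\cdot\frac1\rho\le\frac{2(1-\theta^2)}{\rho}\le\frac4{\rho^2}.\qedhere
\]
\end{proof}

Because a Steiner ETF has $\rho>K$, we obtain a statement for all block sizes.

\begin{corollary}
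Let $\Phi$ be a real or complex Steiner ETF of block size $K$. Every real or complex ETF with the same $n$ and
$N$ has, in every orthonormal basis, at least $1-\min\{1/(2K-1),4/K^2\}$ times as many non-zero entries as
$\Phi$ has in the standard unit vector basis.
\end{corollary}

\section{Conclusions and Discussion}\label{sec:conclusions}

We have shown that real ETFs of redundancy at least $100$ have at least $N/\alpha$ non-zero entries, and that
the Steiner construction attains this bound. For the sizes of real Steiner ETFs in this range, this answers the
question on equiangularity from \cite{CHKK11} exactly. For all other Steiner sizes, real or complex, the minimum
is determined up to a relative error of at most $\min\{1/(2\rho-1),4/\rho^2\}$. Three questions remain open.

\begin{itemize}
\item \emph{The threshold.} We have not optimized the constant $100$, but small changes to the proof will not
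bring it close to $3$. Does every real ETF with $\rho\ge3$ satisfy $k(\Phi)\ge N/\alpha$?

\item \emph{Complex frames.} We do not know whether the error term $4/\rho^2$ in Theorem~\ref{theo:general} can
be removed for complex ETFs of large redundancy.

\item \emph{The case of equality.} Theorem~\ref{theo:real} identifies the frames attaining the bound as those
with entries in $\{0,\pm\sqrt\alpha\}$. We do not know whether, for large redundancy, all of these come from
Steiner systems.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BK19}
A.~S. Bandeira and D.~Kunisky.
Sum-of-squares optimization and the sparsity structure of equiangular tight frames.
arXiv:1901.10697, 2019.

\bibitem{BGIKS08}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss.
Combining geometry and combinatorics: A unified approach to sparse signal recovery.
In \emph{Proc. 46th Allerton Conference on Communication, Control, and Computing}, pages 798--805, 2008.

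\bibitem{CFMWZ11}
P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang, and Z.~Zhou.
Constructing tight fusion frames.
\emph{Appl. Comput. Harmon. Anal.}, 30:175--187, 2011.

\bibitem{CHKK11}
P.~G. Casazza, A.~Heinecke, F.~Krahmer, and G.~Kutyniok.
Optimally sparse frames.
\emph{IEEE Trans. Inform. Theory}, 57:7279--7287, 2011. arXiv:1009.3663.

\bibitem{DE03}
D.~L. Donoho and M.~Elad.
Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization.
\emph{Proc. Natl. Acad. Sci. USA}, 100:2197--2202, 2003.

\bibitem{FJMP18}
M.~Fickus, J.~Jasper, D.~G. Mixon, and J.~Peterson.
Tremain equiangular tight frames.
\emph{J. Combin. Theory Ser. A}, 153:54--66, 2018. arXiv:1602.03490.

\bibitem{FMT12}
M.~Fickus, D.~G. Mixon, and J.~C. Tremain.
Steiner equiangular tight frames.
\emph{Linear Algebra Appl.}, 436:1014--1027, 2012. arXiv:1009.5730.

\bibitem{GS70}
J.~M. Goethals and J.~J. Seidel.
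Strongly regular graphs derived from combinatorial designs.
\emph{Canad. J. Math.}, 22:597--614, 1970.

\bibitem{GJ72}
R.~E. Gomory and E.~L. Johnson.
Some continuous functions related to corner polyhedra.
\emph{Math. Programming}, 3:23--85, 1972.

\bibitem{LS73}
P.~W.~H. Lemmens and J.~J. Seidel.
Equiangular lines.
\emph{J. Algebra}, 24:494--512, 1973.

\bibitem{Pal33}
R.~E.~A.~C. Paley.
On orthogonal matrices.
\emph{J. Math. and Phys.}, 12:311--320, 1933.

\bibitem{SH03}
T.~Strohmer and R.~W. Heath, Jr.
Grassmannian frames with applications to coding and communication.
\emph{Appl. Comput. Harmon. Anal.}, 14:257--275, 2003.

\bibitem{Wil75}
R.~M. Wilson.
An existence theory for pairwise balanced designs, III: Proof of the existence conjectures.
\emph{J. Combin. Theory Ser. A}, 18:71--79, 1975.

\end{thebibliography}

\end{document}
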